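\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\Super}{\mathrm{SuperStable}}
\newcommand{\Stable}{\mathrm{Stable}}
\newcommand{\du}{{\downarrow_u}}
\newcommand{\da}{{\downarrow_a}}
\newcommand{\DA}{\Delta_{\mathcal A}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{A Short Proof of the Super-Stability Regret Bound\\ for Competing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu (2025) showed that $N$ users and $K\ge N$ arms, none of whom know their own preferences, can learn a stable matching with regret $O(K\log(T)/\DA^2)$, where $\DA$ is the admissible gap. We give a short, self-contained proof of this theorem for the same algorithm, under the same hypotheses and with the same leading constant. It has two lemmas. One reads the correctness of the Extended Gale-Shapley procedure off a covering identity. The other bounds the last round in which any confidence interval is wrong. The additive term of order $NK$ drops to order $\sqrt{NK}$. The decentralized theorem follows in one more paragraph, with its $O(N^3K)$ overhead reduced to $4N^2+2$. The covering identity also shortens the proof of the accompanying information lower bound.
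\end{abstract}

\section{Introduction}
In many matching markets, participants find out how much they value a partner only by being matched with that partner. Bandit models of such markets were introduced in~\cite{das}, and regret bounds for them followed in~\cite{liu,kong}. There are two sides, users and arms. In every round a matching is played and the matched agents observe noisy rewards. The aim is to play a stable matching~\cite{gs} in all but a few rounds.

Guarantees for this problem commonly depend on the smallest difference between two valuations of one agent, even if stability does not hinge on that comparison. Basu~\cite{basu} replaced this quantity by the \emph{admissible gap} $\DA$, which can be arbitrarily larger. The algorithm of~\cite{basu} keeps only the comparisons on which confidence intervals are decisive. It plays a \emph{super-stable} matching~\cite{irving} of these partial preferences when an Extended Gale-Shapley (GS) procedure finds one, and explores otherwise. The main theorem of~\cite{basu}, its Centralized Regret Bound, states that the expected number of unstable rounds up to time $T$, and with it every agent's pessimal stable regret, is at most
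\begin{equation}\label{eq:basu}
K+\frac{2\pi^2NK}{3}+\frac{96K\log T}{\DA^2}.
\end{equation}

The analysis in~\cite{basu} is developed through six lemmas and a characterization, taken from~\cite{spieker}, of super-stable matchings in terms of all completions of a partial rank. We prove the theorem from two short lemmas. The only outside facts used are the existence of a stable matching and the maximal inequality for nonnegative supermartingales. In particular, we prove the correctness of Extended-GS and do not cite it. The whole argument is in Appendix~\ref{app:upper}. The simplification has three parts.

\paragraph{A covering identity in place of completions:} A matching is super-stable exactly when every user-arm pair lies below it in one of two partial orders. This condition visibly survives the addition of comparisons, so we need neither completions nor the overlap width of~\cite{basu}. In the same notation the two deletion rules of Extended-GS become one. Its soundness is then two chains of inclusions, and its completeness is one invariant and a count.

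\paragraph{One random time in place of a good event per round:} The last round in which some confidence interval misses its mean has expectation below $5\sqrt{NK}$. After that round the analysis is deterministic. Acting on data that are $d$ rounds old then costs at most $2d$ further rounds. This replaces the charging of bad phases in the decentralized analysis of~\cite{basu} and gives a smaller bound.

\paragraph{An explicit alternative for the lower bound:} The lower bound of~\cite{basu} selects a blocking witness for each stable matching and then perturbs the instance generically. We give the required instance by a formula and check it with the covering identity.

\medskip
The tools themselves are classical. Appendix~\ref{app:related} gives their sources and lists the steps retained from~\cite{basu}.

\section{Problem Formulation}
We use the model of~\cite{basu}. There are $N$ users and $K\ge N$ arms, and $E=[N]\times[K]$ is the set of pairs. User $i$ values arm $j$ at $\mu_{i,j}\in[0,1]$, and arm $j$ values user $i$ at $\gamma_{j,i}\in[0,1]$. These means are unknown, and no agent values two partners equally. Being unmatched pays zero and ranks below every partner.

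In round $t$ a matching $M(t)\subseteq E$ is chosen on the basis of the past. For each $(i,j)\in M(t)$, the user observes $\mu_{i,j}$ plus noise and the arm observes $\gamma_{j,i}$ plus noise. All noise variables are independent, centered and $1$-subgaussian. Thus there are $2NK$ reward \emph{streams}.

A matching is \emph{stable} if no user and arm prefer each other to their assignments. The \emph{binary stable regret} $R_{0/1}(T)$ is the number of rounds $t\le T$ in which $M(t)$ is unstable. An agent's \emph{pessimal reward} is the lowest mean it receives in a stable matching. Its \emph{pessimal stable regret}, written $R_{u,i}(T)$ for a user and $R_{a,j}(T)$ for an arm, is the sum over $t\le T$ of its pessimal reward minus its mean reward in $M(t)$. Each summand is at most $1$, and at most $0$ in a stable round. Hence, for every policy,
\begin{equation}\label{eq:pess}
R_{u,i}(T)\le R_{0/1}(T),\qquad R_{a,j}(T)\le R_{0/1}(T).
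\end{equation}

\subsection{Partial Ranks and the Covering Identity}
\begin{definition}[Partial Rank]
A partial rank $P$ gives each agent a strict partial order on the opposite side. We regard $P$ as the set of all its comparisons, so that $P\subseteq Q$ and $P\cap Q$ make sense. The true preferences form the \emph{full rank} $F$. Compatibility of $F$ with $P$, in the language of~\cite{basu}, means $P\subseteq F$.
\end{definition}

\begin{definition}[Super-Stable Matching]
A matching $M$ belongs to $\Super(P)$ if, in every pair outside $M$, at least one member is matched and ranks its $M$-partner above the other member in $P$.
\end{definition}

Since $F$ has no ties, $\Super(F)$ is the set $\Stable(F)$ of stable matchings.

A partial rank induces two partial orders on $E$. Write $e\le_u f$ if $e=f$, or if $e$ and $f$ share a user who ranks $f$ above $e$. Define $\le_a$ in the same way for a shared arm. For $X\subseteq E$ let $\du X=\{e: e\le_u x\text{ for some }x\in X\}$, and define $\da X$ likewise. For a matching $M$, the definition now reads
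\begin{equation}\label{eq:cover}
M\in\Super(P)\iff \du M\cup\da M=E.
\end{equation}
Adding comparisons can only enlarge $\du M$ and $\da M$. Therefore
\begin{equation}\label{eq:mono}
P\subseteq Q\implies\Super(P)\subseteq\Super(Q).
\end{equation}

\begin{definition}[Admissible Gap~\cite{basu}]
A partial rank $P$ is \emph{admissible} if $P\subseteq F$ and $\Super(P)\ne\emptyset$. Its \emph{minimum gap} is the least difference of means over its comparisons, or $+\infty$ if it has none. The admissible gap $\DA$ is the largest minimum gap of an admissible rank.
\end{definition}

Stable matchings exist~\cite{gs}, so $F$ is admissible and $\DA>0$.

\section{Centralized Two-Sided Matching Bandit}
Let $n_{i,j}(t)$ count the plays of $(i,j)$ before round $t$. In round $t$, each of the two streams of this pair has a closed confidence interval, centered at its empirical mean, of radius
\[
\sqrt{6\log(t)/n_{i,j}(t)}.
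\]
The interval is the whole line if $n_{i,j}(t)=0$. In the partial rank $P(t)$, an agent ranks one partner above another when the first interval lies strictly above the second.

\begin{algo}[Centralized Two-Sided Matching Bandit~\cite{basu}]\label{alg:central}
Start with $r=0$. In round $t=1,2,\dots$, run Extended-GS (Algorithm~\ref{alg:egs}, Appendix~\ref{app:algo}) on $P(t)$.
\begin{itemize}
\item If it returns a matching, play that matching.
\item If it fails, \emph{explore}: match each user $i$ with arm $1+((i-1+r)\bmod K)$, and increase $r$ by one.
\end{itemize}
\end{algo}

Any $K$ successive exploration rounds play every pair once.

\subsection{Regret Upper Bound}
We need one combinatorial fact and one probabilistic fact.

\begin{lemma}[Extended-GS]\label{lem:egs}
Let $P$ be a partial rank.
\begin{enumerate}
\item[(a)] Any matching that Extended-GS returns on $P$ lies in $\Super(P)$.
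\item[(b)] If $\Super(P)\neq\emptyset$, then Extended-GS returns a matching within $N^2-N+1$ iterations.
\end{enumerate}
\end{lemma}

\begin{lemma}[Last Miss]\label{lem:last}
Let $\tau$ be the supremum of the rounds in which some confidence interval misses its mean, with $\tau=0$ if there are none. Under any policy, $\Ex[\tau]\le2\sqrt{6NK}<5\sqrt{NK}$.
\end{lemma}

Let $P^*$ be an admissible rank attaining $\DA$. After round $\tau$ we have $P(t)\subseteq F$, so whatever Extended-GS returns is stable. With enough exploration we also have $P^*\subseteq P(t)$, so it does return something. Counting the exploration rounds gives the theorem.

\begin{theorem}[Centralized Regret Bound]\label{thm:central}
For every instance and every $T\ge1$, Algorithm~\ref{alg:central} satisfies
\[
\max\Big\{\max_i\Ex[R_{u,i}(T)],\ \max_j\Ex[R_{a,j}(T)]\Big\}\le\Ex[R_{0/1}(T)]\le K+5\sqrt{NK}+\frac{96K\log T}{\DA^2}.
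\]
\end{theorem}

Since $5<2\pi^2/3$, this implies~\eqref{eq:basu} for all $N$, $K$ and $T$.

\section{Decentralized Two-Sided Matching Bandit}
In the decentralized model of~\cite{basu} there is no platform. Users send proposals, arms send replies and deletion notices, and the agents synchronize through two reusable shared flags. This communication consumes no reward rounds. The agents use it to carry out one iteration of Extended-GS per round, as recalled in Appendix~\ref{app:algo}. The resulting play is as follows.

\begin{algo}[Decentralized Two-Sided Matching Bandit~\cite{basu}]\label{alg:decentral}
Time is divided into phases. A phase that starts in round $\sigma$ runs Extended-GS on the frozen rank $P(\sigma)$, one iteration per round. It ends when the procedure stops, or with failure if the procedure has not stopped after $N^2+1$ iterations. If a matching is returned, it is played throughout the next phase. Otherwise every round of the next phase explores, with a common counter $r$ as in Algorithm~\ref{alg:central}. The first phase explores.
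\end{algo}

Each round outside the first phase therefore acts on a rank that is at most $2N^2+1$ rounds old. This delay is all that the proof has to account for.

\begin{theorem}[Decentralized Regret Bound]\label{thm:decentral}
For every instance and every $T\ge1$, Algorithm~\ref{alg:decentral} satisfies
\[
\Ex[R_{0/1}(T)]\le K+5\sqrt{NK}+4N^2+2+\frac{96K\log T}{\DA^2}.
\]
The expected pessimal stable regret of each user and arm is at most $\Ex[R_{0/1}(T)]$.
\end{theorem}

\paragraph{Regret Comparison:} Table~\ref{tab} compares the two analyses. Theorem~\ref{thm:decentral} implies the decentralized bound of~\cite{basu}, because $2N^2+5\sqrt{NK}\le5NK(N^2+1)$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Basu~\cite{basu} & This paper\\
\midrule
Centralized & $\frac{2\pi^2}{3}NK$ & $5\sqrt{NK}$\\[3pt]
Decentralized & $\big(2+\frac{2\pi^2}{3}NK\big)(N^2+1)$ & $5\sqrt{NK}+4N^2+2$\\
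\bottomrule
\end{tabular}
\caption{The term added to $K+96K\log(T)/\DA^2$ in each regret bound. Both columns concern the same algorithms.}
\label{tab}
\end{table}

\section{Regret Lower Bound}
This section is not needed for the upper bounds. Here rewards are independent Bernoulli variables, and $\Theta$ is the set of mean vectors $\theta=(\mu,\gamma)\in(0,1)^{2NK}$ in which no agent has a tie. We write $\theta_c$ for a coordinate, $F(\theta)$ for the full rank and $\Stable(\theta)$ for the set of stable matchings. Let $kl(\theta,\lambda;M)$ be the sum of the Bernoulli divergences $kl(\theta_c,\lambda_c)$ over both coordinates of every pair in $M$. A policy is \emph{uniformly good} if $\Ex_\theta[R_{0/1}(T)]=O(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$.

Fix $\theta$. A pair, and each of its two coordinates, is \emph{locked} if the pair occurs in some matching of $\Stable(\theta)$. Following~\cite{basu}, let $\Lambda_{\mathcal A}(\theta)$ consist of those $\lambda\in\Theta$ that agree with $\theta$ on the locked coordinates and for which $F(\lambda)$ contains no rank admissible for $\theta$.

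Such a $\lambda$ may share a stable matching with $\theta$, which prevents a direct change of measure. The following instance takes its place.

\begin{lemma}[Explicit Alternative]\label{lem:alt}
Let $\lambda\in\Lambda_{\mathcal A}(\theta)$. Put $\nu^\varepsilon_c=\theta_c$ on locked coordinates and $\nu^\varepsilon_c=\max\{\theta_c,\lambda_c+\varepsilon\}$ on the others. For all sufficiently small $\varepsilon>0$, we have $\nu^\varepsilon\in\Theta$ and $\Stable(\nu^\varepsilon)\cap\Stable(\theta)=\emptyset$.
\end{lemma}

\begin{theorem}[Centralized Regret Lower Bound~\cite{basu}]\label{thm:lower}
For $\theta\in\Theta$, let $c(\theta)$ be the infimum of $\sum_M\eta(M)$ over nonnegative weights $\eta$ on the matchings outside $\Stable(\theta)$, subject to
\[
\sum_M\eta(M)\,kl(\theta,\lambda;M)\ge1\qquad\text{for all }\lambda\in\Lambda_{\mathcal A}(\theta).
\]
Every uniformly good policy satisfies $\liminf_{T\to\infty}\Ex_\theta[R_{0/1}(T)]/\log T\ge c(\theta)$.
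\end{theorem}

Both proofs are in Appendix~\ref{app:lower}. We do not revisit the estimates of $c(\theta)$ that~\cite{basu} derives for special markets and from covers.

\section{Conclusion and Future Work}
The admissible-gap bound comes down to the inclusions $P^*\subseteq P(t)\subseteq F$, which hold after one random time and a fixed amount of exploration. Seen this way, decentralization is a bounded delay and costs $O(N^2)$ rounds. We have left the coefficient of $\log T$ unchanged. The question raised in~\cite{basu}, of finding an exploration rule with a tight regret bound, is not addressed here.

\appendix

\section{Related Work}\label{app:related}
\paragraph{Stable Matching with Partial Preference:} Super-stability and a proposal algorithm for it go back to Irving~\cite{irving}. Extended-GS is Basu's simultaneous version of an algorithm of Cseh and Juhos~\cite{cseh}. Lemma~\ref{lem:egs} reproves the correctness lemma of~\cite{basu}. Its invariant is a form of the Gale-Shapley argument that no stable pair is ever rejected~\cite{gs}, and its closing count follows~\cite{basu}. Viewing a stable matching as a set that dominates every pair in one of two partial orders is the kernel viewpoint of Sands, Sauer and Woodrow~\cite{ssw}, developed for matchings by Fleiner~\cite{fleiner}. Identity~\eqref{eq:cover} applies it to super-stability. The monotonicity~\eqref{eq:mono} is implicit in~\cite{basu}, where it is obtained by intersecting over completions~\cite{spieker}.

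\paragraph{Bandit Learning in Matching Markets:} The model, the algorithms, the admissible gap and the original forms of all three theorems are due to Basu~\cite{basu}. We also keep the sample threshold $q$ and the coordinatewise maximum behind Lemma~\ref{lem:alt} from that paper. Ranking by separated confidence intervals appears in Kong and Li~\cite{kong}. Last boundary-crossing times are a classical device, see Chow and Lai~\cite{chowlai}, and Lemma~\ref{lem:last} is an elementary case of it.

Two later works are close in subject. Athanasopoulos, George and Dimitrakakis~\cite{agd} identify the optimal stable matching from partial preferences, using elimination algorithms and a gap suited to that goal. Liu, Wang, Etesami and Li~\cite{islands} certify super-stable matchings from pairwise comparison feedback. Both reason through the completions of a partial rank, and both analyze algorithms other than Algorithm~\ref{alg:central}. We know of no earlier proof of~\eqref{eq:basu} besides the original.

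\section{Algorithms Addendum}\label{app:algo}
The procedure maintains the set $A$ of active pairs and the history $H$ of all proposals. In each iteration, $X$ is the set of current proposals and $W$ the set of held proposals.

\begin{algo}[Extended-GS~\cite{basu}, in set notation]\label{alg:egs}
The input is a partial rank, which fixes $\le_u$ and $\le_a$. Start with $A=E$ and $H=\emptyset$, and repeat:
\begin{enumerate}
\item \emph{Propose.} Let $X$ be the set of $\le_u$-maximal elements of $A$, and add $X$ to $H$.
\item \emph{Hold.} Let $W=\{w\in H: h\le_a w\text{ for every }h\in H\text{ at the arm of }w\}$.
\item \emph{Delete.} Remove $(\da H)\setminus W$ from $A$.
\end{enumerate}
Fail as soon as some user has no pair in $A$. After an iteration that deletes nothing, stop and apply the \emph{final test}: every user has exactly one pair in $W$, and every arm met by $H$ is met by $W$. Return $W$ if the test passes, and fail otherwise.
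\end{algo}

This is the procedure of~\cite{basu}, iteration by iteration. There, an arm finds the maximal elements of its history and deletes every pair strictly below one of them. It holds the maximal element if there is just one, and otherwise deletes the maximal elements too. In a finite partial order, a unique maximal element is the same as a greatest element. So the held pairs form $W$, and the two deletion rules together remove $(\da H)\setminus W$.

\paragraph{Decentralized implementation.} Users perform step 1. Arms perform steps 2 and 3 and notify the users concerned. A pair in $W$ has been held ever since it was first proposed, so it is still active and maximal and is proposed again. The acceptances that users receive are thus exactly $W$. The stopping conditions and the final test are Boolean combinations of ORs of bits known to individual users, and the protocol of~\cite{basu} evaluates them on the two flags within the round.

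\section{Proofs of Regret Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:egs}]
The procedure stops, since every iteration but the last shrinks $A$. The set $W$ has at most one pair at each arm. If an iteration deletes nothing, then $X\subseteq W$, because $X\subseteq A\cap H$.

(a) If $W$ is returned, the final test shows that it is a matching and that $H\subseteq\da W$. Hence
\[
A\subseteq\du X\subseteq\du W\qquad\text{and}\qquad E\setminus A\subseteq\da H\subseteq\da W.
\]
By~\eqref{eq:cover}, $W$ is super-stable.

(b) Let $M\in\Super(P)$. We claim that throughout the run
\[
M\subseteq A\qquad\text{and}\qquad H\subseteq\da M.
\]
This holds at the start. In step 1, by~\eqref{eq:cover}, a proposal $x$ lies in $\da M$ or satisfies $x\le_u m$ for some $m\in M\subseteq A$. In the latter case $x=m$ by maximality, so again $x\in\da M$. In step 3, consider $m\in M\cap\da H$. All pairs of $H$ at the arm of $m$ are $\le_a m$, and one of them is $\ge_a m$. So $m\in W$, and $m$ is not deleted. This proves the claim.

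The matching $M$ covers every user. Otherwise, as $N\le K$, an unmatched user and an unmatched arm would violate~\eqref{eq:cover}. So every user always has a pair in $A$, and hence in $X$, and the last iteration deletes nothing. At that point
\[
N\le|X|\le|W|\le\#\{\text{arms met by }H\}\le|M|=N.
\]
Equality holds throughout, so $W=X$ passes the final test. All deleted pairs lie in $(\da M)\setminus M$, which has at most $N^2-N$ elements. This bounds the number of iterations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
For a fixed stream, let $\xi_s$ be the error of the mean of its first $s$ observations, with $\xi_s=0$ if it is observed fewer than $s$ times. The subgaussian tail bound gives $\Prob(|\xi_s|>x)\le2e^{-sx^2/2}$ for $x\ge0$.\footnote{Adaptive sampling does not affect this. If $S_t$ and $n_t$ are the stream's noise sum and count after $t$ rounds, then $\exp(\pm xS_t-x^2n_t/2)$ are nonnegative supermartingales starting at $1$. If $|\xi_s|>x$, one of them reaches $e^{sx^2/2}$. By the maximal inequality, each does so with probability at most $e^{-sx^2/2}$.}

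Let $y>0$. If $\tau>y$, some interval misses in a round $t>y$, at a count $1\le s<t$. That stream has $|\xi_s|>\sqrt{6\log(\max\{s,y\})/s}$. A union bound over streams and counts gives
\[
\Prob(\tau>y)\le4NK\sum_{s\ge1}\max\{s,y\}^{-3}\le4NK\int_0^\infty\max\{s,y\}^{-3}\,ds=\frac{6NK}{y^2}.
\]
Therefore $\Ex[\tau]\le\int_0^\infty\min\{1,6NK/y^2\}\,dy=2\sqrt{6NK}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:central}}]
Let $P^*$ be an admissible rank attaining $\DA$, and put $q=\lfloor96\log(T)/\DA^2\rfloor+1$. In a round $t$ with $\tau<t\le T$, every interval contains its mean. This has two consequences.
\begin{enumerate}
\item[(i)] \emph{Any matching returned on $P(t)$ is stable.} Separated intervals are ordered as their means are, so $P(t)\subseteq F$. Apply Lemma~\ref{lem:egs}(a) and~\eqref{eq:mono}.
\item[(ii)] \emph{If at least $Kq$ exploration rounds precede $t$, a matching is returned on $P(t)$ within $N^2-N+1$ iterations.} Every pair has been played at least $q$ times, so every interval has length at most $2\sqrt{6\log(T)/q}<\DA/2$. Means at least $\DA$ apart then have separated intervals, so $P^*\subseteq P(t)$. Apply~\eqref{eq:mono} and Lemma~\ref{lem:egs}(b).
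\end{enumerate}
Thus an unstable round in $(\tau,T]$ is one of the first $Kq$ exploration rounds, and
\[
R_{0/1}(T)\le\tau+Kq.
\]
Take expectations and use Lemma~\ref{lem:last} and~\eqref{eq:pess}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:decentral}}]
Statements (i) and (ii) use only the intervals and the round-robin schedule, so they hold for Algorithm~\ref{alg:decentral} too. Put $d=2N^2+1$, and consider an unstable round $t$ with $\tau+d<t\le T$. Phases last at most $N^2+1$ rounds, so $t$ is not in the first phase, and the previous phase started in a round $\sigma\ge t-d>\tau$. By (i) that phase failed, so round $t$ explores. By (ii), fewer than $Kq$ exploration rounds precede $\sigma$. So $t$ is one of the first $Kq+d$ exploration rounds, and
\[
R_{0/1}(T)\le\tau+Kq+2d.
\]
Conclude by Lemma~\ref{lem:last} and~\eqref{eq:pess}.
\end{proof}

\section{Proof of Regret Lower Bound}\label{app:lower}

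\begin{proof}[Proof of Lemma~\ref{lem:alt}]
For small $\varepsilon$, all coordinates of $\nu=\nu^\varepsilon$ lie in $(0,1)$. Neither $\theta$ nor $\lambda$ has a tie, so a tie in $\nu$ requires $\theta_c=\lambda_{c'}+\varepsilon$ for some $c,c'$. This excludes only finitely many $\varepsilon$.

Suppose $M$ is stable for both $\theta$ and $\nu$. Its pairs are locked, so $\theta$, $\lambda$ and $\nu$ agree on them, while $\nu\ge\max\{\theta,\lambda\}$ in every coordinate. An agent that prefers its $M$-partner to another partner under $\nu$ therefore does so under both $\theta$ and $\lambda$. So the covering~\eqref{eq:cover} for $F(\nu)$ also holds for $F(\theta)\cap F(\lambda)$. This rank is then admissible for $\theta$ and contained in $F(\lambda)$, contrary to $\lambda\in\Lambda_{\mathcal A}(\theta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
What remains is the standard change of measure~\cite{graves,gms}, as in~\cite{basu}. Let $Z_M(T)$ count the plays of $M$ up to round $T$. The chain rule and data processing for relative entropy give, for every $\nu\in\Theta$ and every event $B$ determined by the first $T$ rounds,
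\begin{equation}\label{eq:com}
\sum_M\Ex_\theta[Z_M(T)]\,kl(\theta,\nu;M)\ge kl\big(\Prob_\theta(B),\Prob_\nu(B)\big)\ge\Prob_\theta(B)\log\frac1{\Prob_\nu(B)}-\log2.
\end{equation}
We may assume that the liminf in the theorem is finite. Choose a sequence of horizons attaining it along which $\Ex_\theta[Z_M(T)]/\log T$ converges to some $\eta(M)$ for each $M\notin\Stable(\theta)$. The liminf equals $\sum_M\eta(M)$, so it suffices to show that $\eta$ is feasible.

Fix $\lambda\in\Lambda_{\mathcal A}(\theta)$ and take $\nu=\nu^\varepsilon$ from Lemma~\ref{lem:alt}. Let $B$ be the event that at least half of the first $T$ rounds play a matching in $\Stable(\theta)$. These matchings are all unstable under $\nu$. Uniform goodness and Markov's inequality therefore give $\Prob_\theta(B)\to1$ and $\Prob_\nu(B)=O(T^{\alpha-1})$ for every $\alpha>0$. Matchings in $\Stable(\theta)$ contribute nothing to the left side of~\eqref{eq:com}, because their pairs are locked. Dividing by $\log T$, passing to the limit and letting $\alpha\downarrow0$, we obtain
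\[
\sum_M\eta(M)\,kl(\theta,\nu^\varepsilon;M)\ge1.
\]
As $\varepsilon\downarrow0$, each $\nu^\varepsilon_c$ tends to $\theta_c$ or to $\lambda_c$, so $kl(\theta_c,\nu^\varepsilon_c)$ tends to $0$ or to $kl(\theta_c,\lambda_c)$. Hence $\sum_M\eta(M)\,kl(\theta,\lambda;M)\ge1$.
\end{proof}

\end{document}
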